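# Actor-only and Safe-Actor-only Policy Search from Rewards Alone, with Minimax Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation-based actor-only algorithms tune a policy using nothing but the rewards it earns. For average-reward Markov decision processes (MDPs) with linear softmax policies, a recent paper states that $\mathcal O(\epsilon^{-2})$ iterations of such an algorithm bring the squared gradient norm below $\epsilon$. We determine the minimax sample complexity of this task up to logarithmic factors. With $d$ parameters and mixing time $\tau$, our algorithm needs $\tilde{\mathcal O}(d\,\tau^{5/2}\epsilon^{-3/2})$ transitions of a single trajectory and updates at deterministic times. We prove a matching lower bound for every algorithm that observes only rewards, provided $d$ and $\tau$ are at least polylogarithmic in $\tau/\epsilon$ and $d\le\tau/\epsilon$. The upper bound extends to constrained MDPs. A restarted version of the algorithm converges almost surely to the exact stationary set.

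## 1 Introduction

Most policy gradient (PG) methods in reinforcement learning (RL) need the visited states, the chosen actions and the derivative of the policy. Perturbation methods such as SPSA (Spall, 1992) need none of these. They disturb the parameter and watch the reward.

The paper *Actor-only and Safe-Actor-only REINFORCE Algorithms with Deterministic Update Times*, cited as [AO], studies such a method for the long-run average reward. Its main result (Theorem 3 there) states an $\mathcal O(\epsilon^{-2})$ bound on the number of updates, each of which uses a growing batch of transitions. It leaves open the best exponent and the dependence on dimension and mixing time. Our contributions are as follows.

- We give a reward-only algorithm that returns an $\epsilon$-stationary point with high probability from $\tilde{\mathcal O}(d\tau^{5/2}\epsilon^{-3/2})$ transitions, whatever the numbers of states and actions (Theorem 2).
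- We show that this bound is optimal jointly in $d$, $\tau$ and $\epsilon$, up to logarithms, in the range given in the abstract (Theorem 4).
- We obtain the same upper bound under average-cost constraints (Theorem 3).
- We prove almost sure convergence to the stationary set itself, where [AO] gives a neighborhood of it (Theorem 1).

## 2 Related Work

**PG for Regular MDPs:** Average-reward actor-critic methods need $\tilde{\mathcal O}(\epsilon^{-2.5})$ (Wu et al., 2020) or $\tilde{\mathcal O}(\epsilon^{-2})$ (Chen & Zhao, 2023) samples, up to a critic error. In discounted problems with resets, variance reduction gives $\mathcal O(\epsilon^{-3/2})$ trajectories (Xu et al., 2020; Paczolay et al., 2026). All these methods use the score of the policy. Paczolay et al. also prove lower bounds in a generalized oracle model, and note that these do not directly apply to MDPs.

For noisy function values, the best published bound we know of is $\mathcal O(d^2\epsilon^{-2-1/(p-1)})$ for smoothness of order $p$ (Akhavan et al., 2024). It does not reach $\epsilon^{-2}$ for any $p$.

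**PG for Constrained MDPs:** Bhatnagar & Lakshmanan (2012) prove asymptotic convergence of a Lagrangian actor-critic, and Panda & Bhatnagar (2024) obtain $\tilde{\mathcal O}(\epsilon^{-2.5})$. The safe algorithm of [AO] is also Lagrangian. We use feasible directions instead (Topkis & Veinott, 1967).

**Techniques:** Cancelling bias with several perturbation sizes goes back to Fabian (1967). Reusing Gaussian parameter samples through importance weights appears in Zhao et al. (2013) and Metelli et al. (2018), and truncating weights in Ionides (2008). Our lower bound borrows the chain idea of Carmon et al. (2020) and Arjevani et al. (2023), the clock coordinate of local search lower bounds (Zhang, 2009), and moment matching (Lepski et al., 1999). The new ingredient is a secret-sharing gadget that makes every link of the chain cost a full factor of $d$.

## 3 Background

**Regular RL:** Consider a finite MDP with rewards in $[0,1]$ and policies

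$$\pi^\theta(s,a)=\frac{e^{\theta^\top\phi(s,a)}}{\sum_{a'\in\mathcal A(s)}e^{\theta^\top\phi(s,a')}},\qquad \theta\in\mathbb R^d,\quad \|\phi(s,a)\|\le1 .$$

Vector norms are Euclidean, and the bound on $\phi$ is a choice of scale. Let $J(\theta)$ be the average reward.

As in [AO], we optimize over a box $\mathcal C$ with projection $\Lambda$. With $\mathcal N(\theta)$ the normal cone of $\mathcal C$, put

$$R(\theta)=\operatorname{dist}(\nabla J(\theta),\mathcal N(\theta)).$$

This is the norm of the gradient after deleting the entries blocked by a face. It equals $\|\bar\Lambda(\nabla J(\theta))\|$ in the notation of [AO], and $\|\nabla J(\theta)\|$ in the interior. We call $\theta\in\mathcal C$ **$\epsilon$-stationary** if $R(\theta)^2\le\epsilon$.

**Definition 1.** A *reward-only algorithm* knows $d$, $\mathcal C$ and the mixing bound $\tau$ below. At each instant it chooses a parameter in $\mathbb R^d$ from its own randomness and the past rewards. The system takes one step under that policy and reveals only the reward. There are no resets.

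**Constrained RL:** Each step also reveals $N$ costs in $[0,1]$. Their long-run averages must satisfy $\mathcal G_q(\theta)\le\nu_q$. We write $f_0=J$ and $f_q=\nu_q-\mathcal G_q$, so the Lagrangian is $\mathcal L(\theta,\eta)=f_0+\sum_q\eta_qf_q$. Regular RL is the case $N=0$.

Throughout, $\epsilon\in(0,1)$ and $\xi=\sqrt\epsilon$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 Proposed Algorithm

### 4.1 Actor-only Algorithm for Regular RL

We use the uniform ergodicity condition of [AO], with constants independent of $\theta$, written with one parameter.

**Assumption 1.** There is an integer $\tau\ge1$ such that, for all $\theta\in\mathbb R^d$, states $s$ and $t\ge0$, the chain under $\pi^\theta$ and its stationary law satisfy $d_{TV}(P^t_\theta(s,\cdot),d_{\pi^\theta})\le2^{1-t/\tau}$.

For a failure probability $\beta\in(0,1)$ and a large absolute constant $C_0$, set

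$$\ell=\Big\lceil C_0\log\frac{2d\tau(N+1)}{\epsilon\beta}\Big\rceil,\quad H=4\tau\ell,\quad \delta=\frac1{64\ell^2\sqrt H},\quad \rho=\frac\delta\ell,$$

$$B=\Big\lceil\frac{C_0d\ell^7H}{\epsilon}\Big\rceil,\quad \alpha=\frac{\xi}{2048H},\quad M=\Big\lceil\frac4{\xi\rho}\Big\rceil+1 .$$

A *batch at $\theta$* consists of $\ell B$ consecutive blocks of $H$ transitions. Block $(j,i)$, for $j\le\ell$ and $i\le B$, runs the parameter $\theta+j\delta\Delta_{ji}$, where the $\Delta_{ji}$ are independent standard Gaussian vectors. Let $y_{ji}$ be its last reward. Define

$$\omega_j=2(-1)^{j+1}\binom{2\ell}{\ell-j}\Big/\binom{2\ell}{\ell},\qquad w(\Delta,z)=\min\{e,\ e^{\langle\Delta,z\rangle-\|z\|^2/2}\}.$$

For $\|x-\theta\|\le\rho$, put $z_j=(x-\theta)/(j\delta)$ and estimate $J(x)$ and $\nabla J(x)$ by

$$\hat f_0(x)=\sum_{j,i}\frac{\omega_jy_{ji}}B\,w(\Delta_{ji},z_j),\qquad g_0(x)=\sum_{j,i}\frac{\omega_jy_{ji}}{B}\,w(\Delta_{ji},z_j)\,\frac{\Delta_{ji}-z_j}{j\delta}.\tag{1}$$

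The weights $\omega_j$ remove the smoothing bias, so $\delta$ shrinks only logarithmically with $\epsilon$. The weights $w$ let one batch serve a whole ball.

---
**Algorithm 1** Actor-only algorithm

**Input:** $\epsilon,\beta,\tau$ and $\theta(0)\in\mathcal C$.

For $m=0,\dots,M-1$:

1. Collect a batch at $\theta(m)$, form (1), and set $x=\theta(m)$.
2. Repeat at most $\lceil8/(\alpha\epsilon)\rceil+1$ times:
   - Compute $x^+=\Lambda(x+\alpha g_0(x))$ and $p=(x^+-x)/\alpha$.
   - If $\|p\|\le\xi/2$, **return** $x^+$.
   - Set $x=x^+$, and leave this loop if $\|x-\theta(m)\|>\rho$.
3. Set $\theta(m+1)=x$.

**Return** $\theta(M)$.

---

Step 2 uses no new data. The update times are $n_m=m\ell BH$. After an early return, the parameter stays at the output until time $n_M$.

### 4.2 Safe-Actor-only Algorithm for Constrained RL

Applying (1) to the costs gives estimates $\hat f_q$ and $g_q$ of $f_q$ and $\nabla f_q$.

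---
**Algorithm 2** Safe-Actor-only algorithm

Run Algorithm 1 with $I=\{0\}\cup\{q\ge1:\hat f_q(x)\le\xi/2\}$ and

$$x^+=\arg\max_{z\in\mathcal C}\Big\{\min_{q\in I}\langle g_q(x),z-x\rangle-\frac{\|z-x\|^2}{2\alpha}\Big\}.\tag{2}$$

---

For $N=0$ this is Algorithm 1.

## 5 Asymptotic Convergence Analysis

Run Algorithm 1 in stages $j=1,2,\dots$, each starting from the previous output. Stage $j$ uses $\epsilon=4^{-j}$, $\beta=2^{-j}$, and $j$ in place of $\tau$. The schedule is deterministic and needs no knowledge of $\tau$.

**Theorem 1.** *Under Assumption 1, the distance from the iterates to $\{\theta\in\mathcal C:R(\theta)=0\}$ tends to zero almost surely.*

The proof is in Appendix A.2.

## 6 Finite Time Analysis

The upper bounds are proved in Appendix A.1 and the lower bound in Appendix A.3.

### 6.1 Finite Time Analysis of Algorithm 1

Let $J_{H,s}(\theta)$ be the expected $H$-th reward under $\pi^\theta$ from state $s$, and let $\mathrm{Lap}$ be the Laplacian. The first two lemmas also apply to the costs.

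**Lemma 1.** *For any $H\ge1$ and $k\ge1$, without any mixing assumption,*

$$\|\nabla J_{H,s}\|\le8\sqrt H,\qquad\|\nabla^2J_{H,s}\|\le512H,\qquad|\mathrm{Lap}^kJ_{H,s}|\le2^kk!\,(256k^2H)^k .$$

**Lemma 2.** *$J$ is continuously differentiable. For any $H\ge4\tau$, both $|J_{H,s}-J|$ and $\|\nabla J_{H,s}-\nabla J\|$ are at most $\zeta=250\sqrt H\,2^{-H/(2\tau)}$.*

Call a batch *accurate* if $|\hat f_q-f_q|\le\xi/16$ and $\|g_q-\nabla f_q\|\le\xi/16$ on its whole ball, for $q=0,\dots,N$.

**Lemma 3.** *Given the past, each batch is accurate with probability at least $1-\beta/M$.*

**Lemma 4.** *In an accurate batch, each step (2) has $\|p\|\le9\sqrt H$ and satisfies:*

- *(a) $f_q(x^+)-f_q(x)\ge\|x^+-x\|\,(\frac34\|p\|-\frac\xi8)$ for $q\in I$.*
- *(b) $\operatorname{dist}\big(\sum_q\lambda_q\nabla f_q(x^+),\mathcal N(x^+)\big)\le\frac54\|p\|+\frac\xi8$ for a probability vector $\lambda$ on $I$.*
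- *(c) $|f_q(x^+)-f_q(x)|\le\xi/16$ for all $q$.*

**Theorem 2.** *Under Assumption 1, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $1-\beta$. It makes $\mathcal O(\ell^{7/2}\sqrt{\tau/\epsilon})$ updates, and the number of transitions it uses is*

$$\mathcal O\big(\ell^{14}\,d\,\tau^{5/2}\epsilon^{-3/2}\big).$$

**Remark 1.** *Comparative analysis:* Table 1 expresses all rates for the squared gradient norm. Theorem 2 improves the known reward-only bounds in both $\epsilon$ and $d$. It reaches the exponent of variance-reduced PG without scores, observed states or resets. We quote the rate of [AO] as stated and use none of its results.

Table 1: Complexity of finding an $\epsilon$-stationary point.

| Method | Feedback | Complexity |
|---|---|---|
| Wu et al. (2020) | states, actions, rewards | $\tilde{\mathcal O}(\epsilon^{-2.5})$, up to critic error |
| Chen & Zhao (2023) | states, actions, rewards | $\tilde{\mathcal O}(\epsilon^{-2})$, up to critic error |
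| Paczolay et al. (2026) | full trajectories, resets | $\mathcal O(\epsilon^{-3/2})$, discounted |
| Akhavan et al. (2024) | noisy values | $\mathcal O(d^2\epsilon^{-2-1/(p-1)})$ |
| [AO] | rewards | $\mathcal O(\epsilon^{-2})$ updates |
| **Theorem 2** | rewards | $\tilde{\mathcal O}(d\tau^{5/2}\epsilon^{-3/2})$ transitions |
| **Theorem 4** | rewards | $\tilde\Omega(\min\{d,\tau/\epsilon\}\tau^{5/2}\epsilon^{-3/2})$ transitions |

### 6.2 Finite Time Analysis of Algorithm 2

**Theorem 3.** *Suppose Assumption 1 holds and $\mathcal G_q(\theta(0))\le\nu_q-\xi/16$ for all $q$. Algorithm 2 has the cost stated in Theorem 2. With probability at least $1-\beta$, all its iterates are feasible, and its output $\theta$ admits a probability vector $(\lambda_0,\dots,\lambda_N)$ such that*

$$\operatorname{dist}\Big(\lambda_0\nabla J(\theta)-\sum_{q\ge1}\lambda_q\nabla\mathcal G_q(\theta),\ \mathcal N(\theta)\Big)^2\le\epsilon,$$

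*with $\lambda_q=0$ whenever $\nu_q-\mathcal G_q(\theta)>\xi$.*

**Remark 2.** This is an approximate Fritz John condition, and a constraint qualification turns it into Lagrangian stationarity. Suppose every convex combination of the vectors $-\nabla\mathcal G_q(\theta)$ with slack at most $\xi$ lies at distance at least $\chi\ge2\xi$ from $\mathcal N(\theta)$. Lemmas 1 and 2 with $H=4\tau$ give $\|\nabla J\|\le C\sqrt\tau$, so $(1-\lambda_0)\chi\le\xi+C\lambda_0\sqrt\tau$. Hence $\eta_q=\lambda_q/\lambda_0$ satisfies

$$\operatorname{dist}(\nabla_\theta\mathcal L(\theta,\eta),\mathcal N(\theta))^2\le C(1+\tau/\chi^2)\,\epsilon .$$

Feasibility is claimed for the iterates, not for their perturbations.

### 6.3 A Matching Lower Bound

**Theorem 4.** *There is an absolute constant $C_*$ with the following property. Let $L=C_*\log^{C_*}(4\tau/\epsilon)$ and suppose $\min\{d,\tau\}\ge L$. Then there are a box in $\mathbb R^d$ and a finite family of MDPs with common features, all satisfying Assumption 1, such that any reward-only algorithm that returns an $\epsilon$-stationary point with probability at least $1/2$ on each of them needs a budget of at least*

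$$L^{-1}\min\{d,\tau/\epsilon\}\;\tau^{5/2}\epsilon^{-3/2}$$

*transitions.*

**Proof sketch of Theorem 4:** The only stationary points lie at the end of a chain of $K\approx\sqrt{\tau/\epsilon}$ levels, each guarded by a short key. Every key bit is hidden as the parity of each of about $d$ groups of signs.

The gradient pushes one coordinate per group to the face of the box given by a majority of that group. Majority correlates with parity, so the gradient then reveals the key, and the chain has no dead ends.

A learner, however, sees one noisy bit per $\tau$ transitions, whose bias is affine in the signs. It learns almost nothing about a parity until it can resolve individual signs, which takes about $dK^2$ bits per key.

## 7 Conclusions

Reward-only optimization of linear softmax policies has minimax sample complexity $\tilde\Theta(d\tau^{5/2}\epsilon^{-3/2})$ when $d$ and $\tau$ are at least polylogarithmic and $d\le\tau/\epsilon$. We have not optimized the logarithms and report no experiments. The hard box depends on $d$, $\tau$ and $\epsilon$. We do not settle the complexity for one fixed box or for $d\gg\tau/\epsilon$.

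## A Appendix

We use two standard facts.

**(F1)** Martingale differences satisfy $\|\sum D_h\|_{L^p}^2\le(p-1)\sum\|D_h\|_{L^p}^2$ for $p\ge2$ (Rio, 2009).

**(F2)** If $|F|\le a$ and $\|\nabla^2F\|\le b$ within distance $h$ of $x$, a central difference gives $\|\nabla F(x)\|\le a/h+bh/2$. If the bounds hold everywhere, then $\|\nabla F\|\le\sqrt{2ab}$.

### A.1 Finite Time Analysis of Algorithms 1 and 2

**Proof of Lemma 1:** Fix $k$ and $\theta$. Let $(s_h,a_h)_{h\le H}$ follow $\pi^\theta$, and let $u$ be an independent standard Gaussian vector. Put $X_h(a)=\langle\phi(s_h,a),u\rangle$ and

$$\lambda_h(t)=\frac{\pi^{\theta+tu}(s_h,a_h)}{\pi^\theta(s_h,a_h)}=\frac{e^{tX_h(a_h)}}{\sum_a\pi^\theta(s_h,a)e^{tX_h(a)}}=1+\sum_{i\ge1}b_{h,i}t^i .$$

Let $Y_h$ be the larger of $|X_h(a_h)|$ and $(\sum_a\pi^\theta(s_h,a)X_h(a)^{2k})^{1/2k}$. Then $\mathbb EY_h^{2k}\le2(2k-1)!!\le(2k)^k$.

Up to order $k$, the coefficients of the numerator and denominator are dominated in absolute value by those of $1/(1-tY_h)$. Those of $\lambda_h$ are therefore dominated by those of

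$$\frac1{1-tY_h}\Big(1-\frac{tY_h}{1-tY_h}\Big)^{-1}=\frac1{1-2tY_h}.$$

Thus $\|b_{h,i}\|_{L^{2k/i}}\le b^i$ for $i\le k$, where $b=2\sqrt{2k}$. Given $u$ and the path up to $s_h$, the ratio $\lambda_h(t)$ has mean one, so each $b_{h,i}$ has conditional mean zero.

Let $A_{h,j}$ be the coefficient of $t^j$ in $\lambda_1\cdots\lambda_h$. Its increments $\sum_{i=1}^jb_{h,i}A_{h-1,j-i}$ are martingale differences. Put $m_j=\max_h\|A_{h,j}\|_{L^{2k/j}}$, $m_0=1$ and $v=\sqrt{2kH}$. By (F1) and Hölder's inequality,

$$m_j\le v\sum_{i=1}^jb^im_{j-i}\qquad(1\le j\le k).$$

Since $v\sum_{i\ge1}(2v)^{-i}\le1$, induction gives $m_j\le(2bv)^j=(8k\sqrt H)^j$.

A change of measure gives $J_{H,s}(\theta+tu)=\mathbb E[r_H\prod_h\lambda_h(t)\mid u]$. Hence

$$\big\|D^kJ_{H,s}(\theta)[u,\dots,u]\big\|_{L^2}\le k!\,(8k\sqrt H)^k .$$

Orders 1 and 2 give the first two claims, because $\mathbb E(u^\top Au)^2\ge\|A\|^2$ for symmetric $A$. Order $2k$ gives the third, because $\mathbb ED^{2k}F[u,\dots,u]=\frac{(2k)!}{2^kk!}\mathrm{Lap}^kF$. ∎

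**Proof of Lemma 2:** Assumption 1 gives $|J_{H,s}-J|\le4\cdot2^{-H/\tau}$. So $J_{2H,s}-J_{H,s}$ is bounded by $8\cdot2^{-H/\tau}$, and its Hessian by $1536H$. By (F2), its gradient is at most $157\sqrt H\,2^{-H/(2\tau)}$.

For $H\ge4\tau$, doubling $H$ multiplies this bound by at most $\sqrt2/4$. The gradients of $J_{2^iH,s}$ thus converge uniformly, and summing the geometric series proves the lemma. ∎

**Proof of Lemma 3:** We treat the reward; the costs are identical. Let $\Psi(\Delta,z)=w(\Delta,z)(1,\Delta-z)\in\mathbb R^{d+1}$ for $\|z\|\le1/\ell$, a range that contains every $z_j$.

*Fluctuation.* Fix $j$. Let $Z(z)$ be the average over $i$ of $y_{ji}\Psi(\Delta_{ji},z)$ minus its conditional mean given the earlier blocks.

For a unit vector $a$, we have $|y\langle a,\Psi\rangle|\le e\,|\langle a,(1,\Delta-z)\rangle|$. The summands of $\langle a,Z(z)\rangle$ are therefore conditionally sub-Gaussian with an absolute constant, and

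$$\Pr(|\langle a,Z(z)\rangle|>t)\le2e^{-cBt^2}.$$

Take a $\frac12$-net of directions $a$ and a $64^{-\ell}$-net of points $z$. There are at most $e^{Cd\ell}$ pairs. With probability at least $1-4^{-\ell}$, we get $\|Z\|\le C\sqrt{d\ell/B}$ on the net.

The map $\Psi(\Delta,\cdot)$ is $C(1+\|\Delta\|^2)$-Lipschitz. By Markov's inequality, $Z$ is $Cd4^\ell$-Lipschitz with probability at least $1-4^{-\ell}$. Since $d\le4^\ell$, both events together give

$$\sup_z\|Z(z)\|\le C\big(\sqrt{d\ell/B}+4^{-\ell}\big).$$

*Truncation.* Substitute $\Delta=\Delta'+z$ and apply Cauchy–Schwarz. Removing the minimum from $w$ changes a conditional mean by at most

$$\Pr\big(\langle\Delta',z\rangle>\tfrac12\big)^{1/2}\le e^{-\ell^2/16}\le4^{-\ell}.$$

Write $F_\sigma(x)=\mathbb EF(x+\sigma\Delta)$. Without the minimum, the conditional mean at $z_j$ is exactly $(F_{j\delta}(x),\,j\delta\nabla F_{j\delta}(x))$. Here $F=J_{H,s}$, and $s$ is the state at which the block starts.

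*Initial states.* By Lemma 2, replacing $s$ by one fixed state changes $F_{j\delta}$ and its gradient by at most $2\zeta$, where $\zeta=250\sqrt H4^{-\ell}$. Fix that state and the corresponding $F$.

*Extrapolation.* The numbers $\omega_j=\prod_{i\ne j}i^2/(i^2-j^2)$ are the Lagrange weights at $0$ for the nodes $(j\delta)^2$, and $|\omega_j|\le2$. The $\ell$-th derivative of $v\mapsto F_{\sqrt v}(x)$ is $2^{-\ell}(\mathrm{Lap}^\ell F)_{\sqrt v}(x)$. Lemma 1 and the interpolation remainder give, for all $x\in\mathbb R^d$,

$$\Big|F(x)-\sum_j\omega_jF_{j\delta}(x)\Big|\le(256\ell^2H)^\ell(\ell\delta)^{2\ell}=16^{-\ell}.$$

This difference has Hessian at most $C\ell H$. By (F2), its gradient is at most $C\sqrt{\ell H}\,4^{-\ell}$. Finally, $F$ and $\nabla F$ are within $\zeta$ of $J$ and $\nabla J$.

Add these errors, using $\sum_j|\omega_j|/(j\delta)\le128\ell^3\sqrt H$. With probability at least $1-2\ell4^{-\ell}$, both estimates in (1) have uniform error at most

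$$C\ell^3\sqrt H\big(\sqrt{d\ell/B}+4^{-\ell}\big).$$

For large $C_0$, this is at most $\xi/16$, and $2\ell(N+1)4^{-\ell}\le\beta/M$. ∎

**Proof of Lemma 4:** Optimality in (2) gives a probability vector $\lambda$, supported on the indices attaining the minimum, such that $g=\sum\lambda_qg_q(x)$ satisfies $g-p\in\mathcal N(x^+)$. Testing this against $x\in\mathcal C$ gives, for $q\in I$,

$$\langle g_q(x),x^+-x\rangle\ge\langle g,x^+-x\rangle\ge\|p\|\,\|x^+-x\|.$$

For large $C_0$ we have $2\zeta\le\xi/16$. Lemmas 1 and 2 then bound $\|\nabla f_q\|$ and $\|g_q(x)\|$, and hence $\|p\|$, by $9\sqrt H$. They also show that, on the segment $[x,x^+]$,

$$\|\nabla f_q-g_q(x)\|\le512H\alpha\|p\|+2\zeta+\frac\xi{16}\le\frac{\|p\|}4+\frac\xi8 .$$

Integrating along the segment gives (a). Evaluating at $x^+$ and using $g-p\in\mathcal N(x^+)$ gives (b). Part (c) follows from $81H\alpha\le\xi/16$. ∎

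**Proof of Theorems 2 and 3:** With probability at least $1-\beta$, all batches are accurate. Work on this event.

A step that does not return has $\|p\|>\xi/2$. By Lemma 4(a), it raises $J$ by at least $\frac\xi4\|x^+-x\|\ge\alpha\epsilon/8$. Since $J\in[0,1]$, the inner loop cannot exhaust its step limit.

A batch that does not return therefore moves farther than $\rho$ and gains at least $\xi\rho/4$. This cannot happen $M$ times, so some step returns. Lemma 4(b) bounds the residual at the output by $\xi$. The number of transitions is $M\ell BH=\mathcal O(\ell^{14}d\tau^{5/2}\epsilon^{-3/2})$.

For feasibility, we show that $f_q\ge\xi/16$ before every step, for each $q\ge1$. This holds initially. In a step that does not return, $f_q$ increases if $q\in I$. If $q\notin I$, then $f_q(x)>7\xi/16$, and (c) preserves the bound. The last step loses at most $\xi/16$, so the output is feasible.

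Finally, $\lambda_q>0$ with $q\ge1$ implies $q\in I$, and hence $f_q(x^+)\le\xi/2+\xi/8<\xi$. ∎

### A.2 Asymptotic Convergence Analysis

**Proof of Theorem 1:** Assumption 1 holds with any $j\ge\tau$ in place of $\tau$. By Borel–Cantelli, almost surely all batches are accurate from some stage on. Consider all inner iterates from that stage on.

Their step lengths tend to zero, and stage $j$ ends with $R\le2^{-j}$. The value $J$ can fall only at the last step of a stage, and then by at most $2^{-j}$. So the sum of all increases of $J$ is finite.

Suppose a limit point $x^*$ has $R(x^*)>0$. The function $R$ is lower semicontinuous, because $\nabla J$ is continuous and $\mathcal N$ has a closed graph. Hence, for some $a,\gamma>0$, we have $R\ge2\gamma$ on the set $U$ of points of $\mathcal C$ within $2a$ of $x^*$.

Late stages end outside $U$. The iterates therefore travel infinitely often from within $a$ of $x^*$ to outside $U$. On each late passage, the steps ending in $U$ have total length at least $a/2$. Each has $\|p\|\ge\gamma$ by Lemma 4(b), so by Lemma 4(a) the passage gains at least $a\gamma/4$.

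This contradicts the finiteness of the total increase. Compactness of $\mathcal C$ finishes the proof. ∎

### A.3 Proof of Theorem 4

Apart from $d,\tau,\epsilon,\xi,J$ and $R$, notation in this subsection is local. Let $\ell$ be the least integer with $\ell\equiv1\pmod4$ and $\ell\ge C_1\log(4\tau/\epsilon)$. Let $b$ be the largest odd integer with $18\ell b\le\tau$. Put

$$H_0=3\ell b,\qquad K=\Big\lfloor\frac{\sqrt b}{\xi\ell^6}\Big\rfloor,\qquad n=\Big\lfloor\min\Big\{\frac d{20\ell^2},\frac{K^2}\ell\Big\}\Big\rfloor,\qquad\sigma^2=\frac{8\ell}b .$$

A quantity is *negligible* if it is at most $(4\tau/\epsilon)^Ce^{-c\ell}$. We first take $C_1$ large, which makes $\ell$ large and all negligible quantities as small as needed. We then take $C_*$ large, so that $b\ge3$, $K\ge10\ell$ and $n\ge\ell^2$.

#### A.3.1 Construction

**The box.** There is a *clock* coordinate $\theta_{\rm c}=\sigma t$ with $t\in[0,K]$. There are also $8\ell$ *registers*. Each has

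- coarse coordinates $x_j\in[-4/\sqrt b,\,4/\sqrt b]$ for $j\le\ell$;
- fine coordinates $y_{ji}\in[-1/\sqrt{bn},\,1/\sqrt{bn}]$ for $j\le\ell$ and $i\le n$.

This makes $1+8\ell^2(n+1)\le d$ coordinates. Any others do not appear in the features.

**Reading a register coordinate.** A *read* takes $b$ steps. Each offers two actions, whose features are plus and minus the unit vector of that coordinate. The result is the majority sign. If the coordinate equals $y$, the result has mean $\mu(y)$, where $\mu$ is odd and

$$\mu'(y)=b\binom{b-1}{(b-1)/2}2^{1-b}\operatorname{sech}^{b+1}y .$$

Thus $c\sqrt b\le\mu'\le C\sqrt b$ for $|y|\le4/\sqrt b$. In particular, $\mu_0=\mu(1/\sqrt{bn})$ is of order $n^{-1/2}$, and $1/\mu_0\le K$.

Put $\mu_1=\mu(4/\sqrt b)$. By Chernoff's bound, a read at $y=4/\sqrt b$ returns $-1$ with probability at most $\operatorname{sech}^by\le1/9$.

**Reading the clock.** Let $m_0=0$ and $v_i=8\ell\,2^{(\ell-i)_+}$, and fix a small mesh $\iota>0$. At step $i=1,\dots,\ell+b$, the actions are the numbers $a\in\iota\mathbb Z$ with $|a|\le v_i$. Action $a$ has feature $a/v_i$ in the clock coordinate and leads to $m_i=m_{i-1}+a$. It is offered in $\lceil\iota^{-1}e^{-m_i^2/(2v_i)}\rceil$ identical copies.

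Let $\bar m$ be the average of the last $b$ values. The *level* $\kappa$ is $\lceil\bar m/\sigma\rceil$, clipped to $[-2\ell,K+2\ell]$.

As $\iota\to0$, convergence of Riemann sums shows that the law of $\kappa$ converges, uniformly for $|\theta_{\rm c}|\le2^{\ell/2}$. In the limit, $m_i$ is drawn from $\mathrm N(\theta_{\rm c},v_i)$ conditioned on $|m_i-m_{i-1}|\le v_i$.

Compare this with independent unconditioned draws. Outside an event of negligible probability, they satisfy $|m_i-\theta_{\rm c}|\le\sqrt{\ell v_i}$ for all $i\ge0$, and so $|m_i-m_{i-1}|\le2\sqrt{\ell v_{i-1}}\le v_i$. On paths obeying the constraints, the conditioned density is at least the unconditioned one. The total variation distance is therefore negligible.

Fix $\iota$ small enough. Then each $\Pr_\theta(\kappa=k)$ differs negligibly from its value when $\bar m/\sigma\sim\mathrm N(t,1)$. Both functions have second derivative at most $C\tau$ in $\theta_{\rm c}$, the former by Lemma 1. Since $\sigma K+1\le2^{\ell/2}$, (F2) shows that their derivatives also differ negligibly on the box.

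**Keys and shares.** For $1\le k\le2K$, draw independent uniform *keys* $z_k\in\{\pm1\}^\ell$. For each $(k,j,i)$, independently draw a *group* of signs $(s^0,\dots,s^\ell)$, uniform subject to $\prod_as^a=z_{kj}$. Call these signs the *shares*, and put

$$h_{kji}=s^0,\qquad g_{kji}=s^1+\dots+s^\ell .$$

As $\ell$ is odd, $|g_{kji}|\ge1$. Conditioning on $s^2,\dots,s^\ell$ and using $\ell\equiv1\pmod4$ gives

$$\mathbb E[z_{kj}h_{kji}\operatorname{sign}g_{kji}]=\binom{\ell-1}{(\ell-1)/2}2^{1-\ell}\ge\frac1{2\sqrt\ell}.$$

By Hoeffding's inequality and $n\ge\ell^2$, with all but negligible probability,

$$\frac1n\sum_iz_{kj}h_{kji}\operatorname{sign}g_{kji}\ge\frac1{4\sqrt\ell}\qquad\text{for all }k,j.\tag{3}$$

**Level functions.** Key $k\ge1$ uses the coordinates $x,y$ of register $k\bmod8\ell$. Let $G_k$ be the probability that reads of $x_1,\dots,x_\ell$ agree with $z_k$ in at least $3\ell/4$ places. Define

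$$u_k=\frac1{2\ell}\sum_j\big(\mu_1-z_{kj}\mu(x_j)\big),\qquad S_k=\frac1{\ell n}\sum_{j,i}\frac{\mu(y_{ji})}{\mu_0}\cdot\frac{g_{kji}+h_{kji}\mu(x_j)/2}{\ell+1}.$$

On the box, $u_k\in[0,1]$ and $|S_k|\le1$. The function $G_k$ is increasing in each $z_{kj}x_j$. It attains its maximum $G^*$ when $u_k=0$, and $G^*\ge5/9$ by Markov's inequality.

For $k\le0$, put $G_k=G^*$ and $u_k=S_k=0$. Let $\bar S_k$ be the average of $S_{k'}$ over $|k'-k|\le2\ell+1$, and set

$$V_k=-k+G_k\,(6k+6K-Ku_{k-1}+\bar S_k).$$

On the box, the bracket is positive at every possible level.

**The MDP.** The system starts in a rest state, which pays nothing and is left with probability $1/(2H_0)$ per step. An *episode* then begins. Its first $H_0$ steps pay nothing and perform the following, padded with idle steps.

1. Read the clock to obtain $\kappa$.
2. Read the coarse coordinates of register $\kappa\bmod8\ell$. The episode *passes* if they agree with $z_\kappa$ in at least $3\ell/4$ places. For $\kappa\le0$, it passes with probability $G^*$ instead.
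3. Form $\hat u$ by substituting fresh reads for the $\mu(x_j)$ in $u_{\kappa-1}$.
4. Draw $(k',j,i)$ uniformly with $|k'-\kappa|\le2\ell+1$. Form $\hat S$ by substituting two fresh reads into the $(j,i)$ summand of $S_{k'}$, with $\hat S=0$ if $k'\le0$. Then $|\hat S|\le1/\mu_0\le K$.
5. Toss a $\{0,1\}$-valued coin with bias
$$\frac12+\frac{-\kappa+\mathbf 1\{\text{pass}\}(6\kappa+6K-K\hat u+\hat S)}{80K}\in\Big[\frac14,\frac34\Big].$$

The next $H_0$ steps each pay the value of the coin, and the system returns to rest. The state is the record of the current episode, so the MDP is finite. Its features do not depend on the keys or shares.

From any state, the system is at rest after $2H_0$ steps with probability at least $(1-\frac1{2H_0})^{2H_0}\ge\frac14$. By Doeblin's argument, its distance to stationarity after $i$ steps is at most $(3/4)^{\lfloor i/(2H_0)\rfloor}$. Since $6H_0\le\tau$, Assumption 1 holds. The renewal-reward theorem gives

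$$J(\theta)=\frac18+\frac1{320K}\sum_k\Pr\nolimits_\theta(\kappa=k)\,V_k .\tag{4}$$

#### A.3.2 Location of the stationary points

**Lemma 5.** *Suppose (3) holds and $\theta$ is $\epsilon$-stationary. Then an episode run at $\theta$ passes at a level of at least $K/2$ with probability at least $1/2$.*

*Proof.* Let $\varphi$ be the standard normal density. Put $p_k=\int_{k-1}^k\varphi(v-t)\,dv$, $q_k=\varphi(k-t)$ and $\mathcal W=\{k:|k-t|\le\ell\}$. Define

$$U=\sum_{k\in\mathcal W}p_kV_k,\qquad T=\sum_{k,k+1\in\mathcal W}q_k(V_{k+1}-V_k),\qquad\bar G=\sum_{k\in\mathcal W}p_kG_k .$$

The weights in $T$ sum to at least $1/2$. They satisfy $q_k\le C\ell\min\{p_k,p_{k+1}\}$, because $\varphi$ changes by a bounded factor within $1/\ell$ of $k-t$.

By (4), up to negligible errors, the register gradient of $J$ is $\nabla U/(320K)$ and its clock derivative is $T/(320K\sigma)$. So $R(\theta)\le\xi$ has two consequences.

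- **(i)** The unblocked register derivatives of $U$ have Euclidean norm at most $C\sqrt b\,\ell^{-6}$.
- **(ii)** If $T\ge1/4$ then $t=K$. If $T\le-1/4$ then $t=0$.

The keys occurring in $U$ lie within $3\ell+1$ of $t$, so they use distinct registers. Take $k\ge1$ in $\mathcal W\cup(\mathcal W-1)$. The coefficient of $S_k$ in $U$ is $\bar G/(4\ell+3)$. In the register of key $k$, we therefore have

$$\operatorname{sign}(g_{kji})\,\partial_{y_{ji}}U\ge c\,\bar G\,\ell^{-3}\sqrt{b/n},\tag{5}$$

$$z_{kj}\,\partial_{x_j}U\ge\mu'(x_j)\Big[\frac{K}{2\ell}\,p_{k+1}G_{k+1}\mathbf 1\{k+1\in\mathcal W\}+\frac{\bar G\,\Gamma_{kj}}{2\ell(\ell+1)(4\ell+3)}\Big],\tag{6}$$

where $\Gamma_{kj}=\frac1n\sum_iz_{kj}h_{kji}\mu(y_{ji})/\mu_0\in[-1,1]$. In (6) we dropped the nonnegative contribution from the derivative of $G_k$.

*Case 1: $\bar G<\ell^{-2}$.* Then $t>0$, since $t=0$ would give $\bar G\ge p_0G^*\ge1/6$.

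Put $D_k=KG_k\mathbf 1\{u_{k-1}>0\}$. If $k\in\mathcal W$ and $u_{k-1}>0$, some coarse coordinate of key $k-1$ can still move toward its key. So (6) and (i) give $p_kD_k\le C\ell^{-4}$ for all $k\in\mathcal W$.

If $u_k=0$, then $G_k=G^*\ge G_{k+1}$. Hence $K(G_{k+1}-G_k)\le D_{k+1}$ in every case. As $0\le6k+6K\le14K$, we obtain

$$V_{k+1}-V_k\le-1+14D_{k+1}+D_k+7G_{k+1}+G_k .$$

Therefore $T\le-\frac12+C\ell(\ell^{-3}+\ell^{-2})\le-\frac14$. This contradicts (ii).

*Case 2: $\bar G\ge\ell^{-2}$.* Fix $k$ as in (5), and fix $j$. By (5) and (i), all but a fraction $C\ell^{-2}$ of the coordinates $y_{ji}$ lie on the face with the sign of $g_{kji}$. Then (3) gives $\Gamma_{kj}\ge1/(8\sqrt\ell)$.

The right side of (6) is thus at least $c\sqrt b\,\ell^{-11/2}$. By (i), $x_j$ lies on the face with the sign of $z_{kj}$.

So $u_{k-1}=0$ and $G_k=G^*$ for all $k\in\mathcal W$. It follows that $V_{k+1}-V_k\ge-1+4G^*\ge1$ in every term of $T$. By (ii), $t=K$. An episode at $\theta$ has its level in $\mathcal W$ with all but negligible probability, and then passes with probability $G^*\ge5/9$. ∎

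#### A.3.3 The cost of each key

Let $Q=\lfloor nK^2/20\rfloor$. For $k\ge1$ and an episode index $e$, let $\mathcal E_{k,e}$ be the event that:

- episode $e$ passes at level $k$;
- no earlier episode passes at a level $\ge k$;
- at most $Q$ earlier episodes pass at levels $\ge k-2\ell-1$.

**Lemma 6.** *For any reward-only algorithm, over the random keys and shares, $\Pr(\mathcal E_{k,e})\le e^{-\ell/8}+\ell n\,2^{1-\ell}$.*

*Proof.* Modify the system in two ways. First, treat all episodes at levels $\ge k$ as failing. Second, call the first $Q$ passes at levels in $[k-2\ell-1,k-1]$ *exposing*, and in every other episode set $\hat S=0$ when $k'=k$.

On $\mathcal E_{k,e}$, the naturally coupled systems agree through the reads of episode $e$. It suffices to bound the probability, in the modified system, that the vector $Z$ read in step 2 of episode $e$ agrees with $z_k$ in at least $3\ell/4$ places.

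Condition on the algorithm's random seed and on all other keys and their shares. Let the *transcript* list the rest durations, levels, step 2 reads, modified pass flags and coins, up to $Z$. It determines the parameters the algorithm plays, even if these vary within an episode.

Key $k$ and its shares enter the law of the transcript only through the coins of exposing episodes. Given the preceding transcript, the bias of such a coin is affine in the shares. The index drawn in step 4 is uniform and is not part of the transcript. So the absolute coefficients of the shares in any one group sum to at most

$$\frac1{80K(4\ell+3)\ell n\mu_0}\le\frac1{K\sqrt n}.$$

Fix all groups except one, whose shares we call $s$. The probability $F(s)$ of any transcript event extends, through the product of conditional probabilities, to a polynomial in $s\in\mathbb C^{\ell+1}$. At $s=0$ the product is a probability law with coin biases in $[\frac14,\frac34]$.

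Changing a bias $p$ by a complex number $a$ gives a likelihood ratio with second absolute moment $1+|a|^2/(p(1-p))$. At most $Q$ coins are affected, and each is identified before it is tossed. For $\|s\|_\infty\le2$, Cauchy–Schwarz therefore gives

$$|F(s)|^2\le\Big(1+\frac{64}{3nK^2}\Big)^Q\le4 .$$

Now consider

$$\Phi(\lambda)=2^{-\ell-1}\sum_{s\in\{\pm1\}^{\ell+1}}\Big(\prod_as^a\Big)F(\lambda s).$$

Monomials of degree at most $\ell$ contribute nothing, so $\Phi$ vanishes to order $\ell+1$ at zero. Also $|\Phi|\le2$ for $|\lambda|\le2$. The Schwarz lemma gives $|\Phi(1)|\le2^{-\ell}$.

The number $2\Phi(1)$ is the change in the probability of the event when the parity of this group is flipped. Flip the $\ell n$ groups one at a time. It follows that the laws of $Z$ under any two values of $z_k$ are within $\ell n2^{1-\ell}$ in total variation.

A vector independent of $z_k$ agrees with it in at least $3\ell/4$ places with probability at most $e^{-\ell/8}$. This proves the lemma. ∎

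#### A.3.4 Conclusion of the proof

Let $E=\lfloor QK/(10\ell)\rfloor$. By Lemma 6, with all but negligible probability no event $\mathcal E_{k,e}$ with $e\le E$ occurs. Suppose this is so, and let $e_k$ be the first episode that passes at a level $\ge k$.

If $k\ge1$ and $e_k\le E$, then episode $e_k$ meets the first two conditions of the event for its own level. The third must fail, so

$$e_k>e_{k-2\ell-1}+Q .$$

If $e_{\lceil K/2\rceil}\le E$, iterating would give $e_{\lceil K/2\rceil}>QK/(4\ell+2)>E$. Hence, with all but negligible probability, none of the first $E$ episodes passes at a level $\ge K/2$.

Suppose an algorithm succeeds with probability at least $1/2$ on every instance within $2H_0(E-1)$ transitions. It begins at most $E-1$ episodes. Extend it by playing its output forever. By (3) and Lemma 5, the next episode to begin passes at a level $\ge K/2$ with probability at least $1/5$. This is a contradiction.

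The budget must therefore exceed

$$2H_0(E-1)\ \ge\ \frac{c\,\tau\,nK^3}{\ell}\ \ge\ c\,\ell^{-35}\min\{d,\tau/\epsilon\}\,\tau^{5/2}\epsilon^{-3/2}.\qquad∎$$
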